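# State Estimation over Long Sliding-Window Channels: Doubly Exponential Errors above the Block-Coding Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case erasure and symmetric channels are considered, with a fixed $q$-ary alphabet and at most $d\approx\delta n$ errors in every sliding window of length $n$. For large $n$ and without feedback, exceeding the Plotkin, Elias–Bassalygo, linear-programming (MRRW) or recent classical–quantum rate bounds by any fixed margin is shown to require block length exponential in $n$. Consequently, if the topological entropy of a linear system exceeds one of these bounds, every coder-estimator without feedback has a worst-case error that is at least doubly exponential in $n$. With feedback, singly exponential errors are attainable up to a strictly larger entropy. The error fractions at which singly exponential estimation without feedback becomes impossible for every unstable system are found exactly: $1-1/q$ for erasures and half of this for symmetric errors. The zero-error capacity at unrestricted block length is not determined.

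## I. Introduction

A linear system can be tracked over a noisy channel with uniformly bounded error if its topological entropy $h_{lin}$ is below the zero-error capacity $C_0$, and cannot be if it is above [4], [5]. Saberi, Farokhi and Nair [1] extended this principle to channels with memory and applied it to sliding-window models. Writing $h_{ch}$ for the topological entropy of the channel, they obtained [1]–[3]

$$1-\tfrac dn-h_{ch}\le C_0\le 1-\tfrac dn\ \ \text{(erasures)},\qquad 1-2h_{ch}\le C_0\le 1-h_{ch}\ \ \text{(symmetric errors)}.$$

Both upper bounds also hold with feedback, so they do not show what a one-way estimator loses. One might hope that it loses nothing. For alphabets larger than the window, maximum distance separable codes attain $1-d/n$ [2]. For noise chosen without knowledge of the codeword, window constraints allow the list-decoding capacity to be attained with vanishing error, under a non-symmetrizability condition [6].

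The converse bounds of coding theory do not settle the matter. They produce two codewords that are close on average, whereas confusion here requires closeness in *every* window. Nor can they simply be multiplied across windows, since Delsarte's bound need not bound the Shannon capacity of a graph [7]. The closest earlier results are the geometric lemma of Balister et al. [8] and the quasi-tensorization theorem of Narang and Tang [9]. These handle several constraints at once, but they lose a growing factor in the exponent and apply to the zero-rate regime.

In this paper, block-coding bounds are transferred to sliding windows with no loss in rate, for all block lengths up to an exponential in $n$ (Theorems 1–3). The bound transferred is the classical–quantum bound $R^*$ introduced for binary block codes by Alrabiah and Guruswami [11]. This yields a doubly exponential lower bound on the estimation error whenever $h_{lin}$ exceeds $R^*$ (Theorems 4 and 5). *That lower bound holds for all coder-estimators without feedback, whatever their delay or memory.* Since singly exponential errors are attainable below the Gilbert–Varshamov rate, the remaining gap is the one already present for block codes. Whether codes of exponential length can exceed $R^*$ is left open.

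Throughout, $q\ge2$ is fixed, $\mathcal X=\mathbb Z_q$, $\theta=1-1/q$, and $\log$ is in base $q$. Define $H_q(u)=u\log(q-1)-u\log u-(1-u)\log(1-u)$. The set of positions where words $x,y$ differ is $\Delta(x,y)$. A *density matrix* is a positive semidefinite matrix $\rho$ of trace one, and $S(\rho)=-\operatorname{tr}\rho\log\rho$. The semidefinite order is written $\preceq$.

## II. Worst-Case Channel Models with Memory

Call a set of times *$(n,d)$-admissible* if every interval of $n$ consecutive integers contains at most $d$ of its elements.

**Definition 1 (NSE and NSS channels [1]).** The $(n,d)$ non-stochastic sliding-window erasure (NSE) channel may erase the inputs on any $(n,d)$-admissible set. The $(n,d)$ symmetric (NSS) channel may instead replace them by arbitrary symbols.

A code $\mathcal F\subseteq\mathcal X^N$ has rate $N^{-1}\log|\mathcal F|$. It is *zero-error* if no two codewords can produce the same output. For the NSE channel, this means that $\Delta(x,y)$ is inadmissible for all distinct $x,y\in\mathcal F$. The next observation lets us treat the two models together.

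**Proposition 1.** A code is zero-error for the $(n,d)$ NSS channel if and only if it is zero-error for the $(n,2d)$ NSE channel.

*Proof.* See Appendix A.

## III. Upper Bounds using Classical–Quantum Ensembles

An *ensemble* is a family $(\rho_a)_{a\in\mathcal X}$ of finite-dimensional density matrices whose average $\sigma=q^{-1}\sum_a\rho_a$ is invertible. Set

$$M_a=\tfrac1q\sigma^{-1/2}\rho_a\sigma^{-1/2},\qquad p=\tfrac1q\sum_a\operatorname{tr}(\rho_aM_a),\qquad \chi=S(\sigma)-\tfrac1q\sum_aS(\rho_a).$$

Here $p>0$ is the success probability of the "pretty good measurement" $(M_a)$, and $\chi\ge0$ is the Holevo information. Ensembles are only a tool, and the channels remain classical. For $\delta>0$, define

$$R^*(\delta)=\inf\{\chi:\ 1-p<\delta\},$$

the infimum being over all ensembles.

**Proposition 2.** $R^*(\delta)=0$ for $\delta\ge\theta$. For $0<\delta<\theta$,

$$R^*(\delta)\le\min\Big\{1-\tfrac\delta\theta,\ \ 1-H_q\big(\theta-\sqrt{\theta(\theta-\delta)}\big),\ \ H_q(k(\delta))\Big\},\tag{1}$$

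where $k(u)=\big(\sqrt{\theta(1-u)}-\sqrt{(1-\theta)u}\big)^2$.

*Proof.* See Appendix A.

These are the Plotkin, Elias–Bassalygo and first MRRW [10] bounds. Further binary ensembles, giving stronger bounds, are studied in [11].

### A. NSE channel

**Theorem 1.** Fix $\delta\in(0,1]$ and $R>R^*(\delta)$. There exist $c>0$ and $n_0$ such that the following holds whenever $N\ge n\ge n_0$ and $d\ge\delta n$. Every code of length $N$ and rate above $R$ contains distinct words $x,y$ for which $\Delta(x,y)$ becomes $(n,d)$-admissible after deleting fewer than $Ne^{-cn}$ elements.

In particular, a zero-error code for the $(n,d)$ NSE channel with $n\le N\le e^{cn}$ has rate at most $R$.

*Proof.* See Appendix B.

Beyond the Plotkin point the bound can be made explicit.

**Theorem 2.** If $d+1>\theta n$, every zero-error code for the $(n,d)$ NSE channel, of any length $N$, satisfies

$$\frac{\log|\mathcal F|}{N}\le\frac{\theta\log(2N)}{d+1-\theta n}+\frac{\log2}{N}.$$

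*Proof.* See Appendix B.

**Remarks:** The first part of Theorem 1 has no upper restriction on $N$. However long the code, any fixed excess over $R^*(\delta)$ is destroyed by an exponentially small fraction of additional erasures.

For the binary $(1000,750)$ NSE channel, the upper bound of [1] is $0.25$. Theorem 2 shows that even rate $0.2$ requires $N>2^{98}$.

### B. NSS channel

**Theorem 3.** Fix $\delta\in(0,\frac12)$ and $R>R^*(2\delta)$. There is $c>0$ such that, for large $n$ and $d\ge\delta n$, every zero-error code for the $(n,d)$ NSS channel with $n\le N\le e^{cn}$ has rate at most $R$. Moreover,

$$R^*(2\delta)<1-H_q(\delta).$$

*Proof.* See Appendix B.

**Remarks:** The right side is the list-decoding capacity. Thus, for windows of length $\omega(\log N)$, as in [6], that capacity cannot be approached by unique decoding when the noise is worst-case.

## IV. Lower Bounds using Short Codes

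The following rates come from standard constructions. They are recorded because the block lengths matter for estimation.

**Proposition 3.** Let $n\to\infty$ and $d/n\to\delta>0$. Every rate below the listed value is achieved, for large $n$, by a zero-error code of length $\Theta(n)$.

| Channel | Without feedback | With noiseless output feedback |
|---|---|---|
| NSE | $1-H_q(\delta)$, if $\delta<\theta$ | $1-\delta$, if $\delta<1$ |
| NSS | $1-H_q(2\delta)$, if $\delta<\theta/2$ | $1-H_q(\delta)$, if $\delta<1/2$ |

*Proof.* See Appendix C.

## V. State Estimation over Non-stochastic Channels

### A. System and estimation error

Fix a linear time-invariant system

$$X(t+1)=AX(t)+V(t),\qquad Y(t)=CX(t)+W(t),$$

under the assumptions of [1]:

- **A1:** $(C,A)$ is observable.
- **A2:** $X(0)$ ranges over the ball $\mathbf B_l(0)$ of radius $l>0$, and $V,W$ are uniformly bounded.
- **A3:** Every combination of a valid initial state, disturbance sequences and channel error pattern can occur.
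- **A4:** Zero disturbances are valid.
- **A5:** $h_{lin}=\sum_{|\lambda_i|>1}\log|\lambda_i|>0$, where $\lambda_i$ are the eigenvalues of $A$.

The channel input at time $t$ is an arbitrary function of $Y(0),\dots,Y(t)$. The estimate $\hat X(t)$ is an arbitrary function of the channel outputs before time $t$. Define

$$\mathcal E(n,d)=\inf\,\sup\,\|X(t)-\hat X(t)\|\in[0,\infty].$$

The supremum is over times, initial states, disturbances and channel errors, and the infimum is over coder-estimators. Let $\mathcal E_f(n,d)$ be the same quantity when the coder also sees past channel outputs.

### B. Conditions for NSE and NSS channels

**Theorem 4 (Estimation via NSE channel).** Assume A1–A5, and let $n\to\infty$ with $d/n\to\delta\in(0,1)$.

1. If $h_{lin}>R^*(\delta)$, there is $c>0$ such that, for all large $n$,
$$\mathcal E(n,d)\ge l\exp(e^{cn}).$$
2. If $\delta<\theta$ and $h_{lin}<1-H_q(\delta)$, then $\mathcal E(n,d)=e^{\Theta(n)}$.
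3. If $h_{lin}<1-\delta$, then $\mathcal E_f(n,d)=e^{\Theta(n)}$.

*Proof.* See Appendix D.

**Theorem 5 (Estimation via NSS channel).** Assume A1–A5, and let $n\to\infty$ with $d/n\to\delta\in(0,\frac12)$. Parts 1 and 2 of Theorem 4 hold with $2\delta$ in place of $\delta$. If $h_{lin}<1-H_q(\delta)$, then $\mathcal E_f(n,d)=e^{\Theta(n)}$.

*Proof.* See Appendix D.

**Corollary 1 (Critical error fractions).** In the same setting, let $\delta^*=\theta$ for the NSE channel and $\delta^*=\theta/2$ for the NSS channel. If $\delta<\delta^*$, then $\mathcal E=e^{\Theta(n)}$ for every system with sufficiently small $h_{lin}$. If $\delta\ge\delta^*$, then $\mathcal E$ is at least doubly exponential in $n$ for every system satisfying A1–A5.

*Proof.* Combine Proposition 2 with Theorems 4 and 5. ∎

**Remarks:** By (1) and Theorem 3, each $\delta$ in these theorems has a nonempty interval of entropies on which the error is singly exponential with feedback and at least doubly exponential without it.

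For example, take the binary NSS channel with $\delta=0.2$. With feedback, the error is singly exponential for $h_{lin}<0.278$. Without feedback, it is singly exponential for $h_{lin}<0.029$ and at least doubly exponential for $h_{lin}>0.082$.

## VI. Conclusion

For long windows and subexponential block lengths, sliding-window noise enforces the same classical–quantum rate bounds as noise that may be placed anywhere. Above those bounds, estimation without feedback is either impossible or has doubly exponential error. Deciding between these alternatives in general requires understanding codes of exponential length, and remains open.

## Appendix A: Proofs of Propositions 1 and 2

*Proposition 1.* If $x,y$ have a common NSS output, then $\Delta(x,y)$ lies in a union of two $(n,d)$-admissible sets, so it is $(n,2d)$-admissible.

Conversely, list the elements of an $(n,2d)$-admissible $\Delta(x,y)$ in order and assign them alternately to two sets. Both sets are $(n,d)$-admissible. Changing $x$ to agree with $y$ on the first, and $y$ to agree with $x$ on the second, gives a common output. ∎

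*Proposition 2.* Let $E_{uv}$ denote the matrix units. Direct calculation gives the following.

- For $\rho_a=(1-\pi)E_{aa}+\pi E_{**}$, with $*$ an extra index and $0<\pi<1$, we have $\chi=1-\pi$ and $1-p=\theta\pi$.
- For $\rho_a=(1-\pi)E_{aa}+\frac{\pi}{q-1}\sum_{b\ne a}E_{bb}$ and $0<\pi<\theta$, we have $\chi=1-H_q(\pi)$ and $1-p=2\pi-\pi^2/\theta$.
- Let $\sigma_0=1-\gamma$ and $\sigma_u=\gamma/(q-1)$ for $u\ne0$, with $0<\gamma<\theta$. Let $\rho_a$ project onto $(\sqrt{\sigma_u}\,\omega^{au})_{u\in\mathcal X}$, where $\omega$ is a primitive $q$th root of unity. Then $\sigma=\operatorname{diag}(\sigma_u)$, $\chi=H_q(\gamma)$, and $1-p=1-q^{-1}(\sum_u\sqrt{\sigma_u})^2=k(\gamma)$.

The map $k$ is a decreasing involution of $[0,\theta]$, since $k(\sin^2\beta)=\sin^2(\alpha-\beta)$ when $\theta=\sin^2\alpha$. Letting $1-p$ increase to $\delta$ in each family proves (1). For $\delta\ge\theta$, let $\pi\to1$ in the first family. ∎

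## Appendix B: Proofs of Theorems 1–3

The proof has two steps. First, an ensemble is converted into an inequality on one short block that remains valid under positive reweighting. Then this inequality is integrated to obtain a random pair of codewords whose distance has an exponential tail in every window.

The first step adapts the spectral approach to code bounds [12], with the higher-rank projector kernels used in [13].

### A. A kernel on one block

**Definition 2.** An *$(m,\delta_0,\kappa)$-kernel*, with $\delta_0,\kappa\ge0$, consists of a nonempty set $T\subseteq\mathcal X^m$ and density matrices $(\Gamma_x)_{x\in T}$ on a space of dimension $\nu$, with two properties. First,

$$q^m\nu\operatorname{tr}\Gamma_x^2\le|T|\,q^{m\kappa}\qquad(x\in T).\tag{2}$$

Second, for all positive semidefinite matrices $(G_x)_{x\in T}$ of a common size,

$$\sum_{x,y\in T}\big(m\delta_0-|\Delta(x,y)|\big)\operatorname{tr}(\Gamma_x\Gamma_y)\operatorname{tr}(G_xG_y)\ge0.\tag{3}$$

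**Lemma 1.** For every ensemble and $\epsilon>0$, there is an $(m,\,1-p+\epsilon,\,\chi+\epsilon)$-kernel for some $m$.

*Proof.* Fix $0<\eta<\min\{p,\epsilon/3\}$. Let $m$ be a large multiple of $q$, and let $T$ consist of the words containing each symbol $m/q$ times. Then $|T|\ge q^m(m+1)^{-q}$. Write $\rho_x=\bigotimes_j\rho_{x_j}$. All $o(1)$ terms refer to $m\to\infty$ and are uniform over $x\in T$.

*Step 1: a common subspace.* Let the ensemble act on $\mathbb C^w$, and choose a basis in which $\sigma=\operatorname{diag}(\sigma_u)$. For a $w\times w$ matrix $U$, let $U^{(j)}$ act as $U$ on the $j$th tensor factor, and put

$$\widehat U=\frac1m\sum_jU^{(j)}-\operatorname{tr}(\sigma U)I,\qquad Q=\sum_{u,v}\widehat E_{uv}^{\,*}\widehat E_{uv}.$$

Let $\Pi$ be the spectral projector of $Q$ for $[0,m^{-1/2}]$. Denote its range by $\mathcal V$ and its rank by $\nu$.

For $x\in T$, we have $\widehat E_{uv}=m^{-1}\sum_j\big(E_{uv}^{(j)}-\operatorname{tr}(\rho_{x_j}E_{uv})I\big)$. The cross terms in $\operatorname{tr}(\rho_x\widehat E_{uv}^{\,*}\widehat E_{uv})$ vanish, so this trace is at most $1/m$. Hence

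$$\operatorname{tr}\rho_x(I-\Pi)\le m^{1/2}\operatorname{tr}(\rho_xQ)\le w^2m^{-1/2}.\tag{4}$$

Also $\|\widehat E_{uv}\Pi\|\le m^{-1/4}$ in operator norm. By linearity,

$$\|\widehat U\Pi\|=o(1)\quad\text{for each fixed }U.\tag{5}$$

Call the span of the basis tensors with given letter counts a *type subspace*. The operator $\widehat E_{uu}$ is scalar on each type subspace. For $u\ne v$, the operator $\widehat E_{uv}$ changes one letter $v$ to $u$, and its adjoint does the reverse. Thus $Q$, and hence $\Pi$, preserves every type subspace. In particular, $\Pi$ commutes with all powers of $\sigma^{\otimes m}$.

Since $\|\widehat E_{uu}\Pi\|\le m^{-1/4}$, only types with letter frequencies within $m^{-1/4}$ of $(\sigma_u)$ occur in $\mathcal V$. The eigenvalues of $\sigma^{\otimes m}$ on $\mathcal V$ are therefore $q^{-m(S(\sigma)+o(1))}$. Their sum is at most one, so

$$\nu\le q^{m(S(\sigma)+o(1))}.\tag{6}$$

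*Step 2: the matrices $\Gamma_x$.* Put $O_x=m^{-1}\sum_jM_{x_j}^{(j)}$. Since $\sum_aM_a=I$, we have $0\preceq O_x\preceq I$. Also $\operatorname{tr}(\rho_xO_x)=p$. Write

$$O_x-\Pi O_x\Pi=(I-\Pi)O_x+\Pi O_x(I-\Pi).$$

Cauchy–Schwarz and (4) then give $\operatorname{tr}(\rho_x\Pi O_x\Pi)=p+o(1)$.

Let $P_x$ be the spectral projector of $\Pi O_x\Pi$ for $[p-\eta,1]$. Its range lies in $\mathcal V$. Since $\Pi O_x\Pi\preceq(p-\eta)I+P_x$, we obtain $\operatorname{tr}(\rho_xP_x)\ge\eta-o(1)$.

Put $\bar S=q^{-1}\sum_aS(\rho_a)$. The eigenvalues of $\rho_x$ form a product distribution of entropy $m\bar S$. By Chebyshev's inequality, those exceeding $q^{-m\bar S+m^{2/3}}$ have sum $o(1)$. Hence

$$\eta-o(1)\le q^{-m\bar S+m^{2/3}}\operatorname{rank}P_x.$$

Define

$$D=(\sigma^{-1/4})^{\otimes m},\qquad \Gamma_x=\frac{DP_xD}{\operatorname{tr}(DP_xD)}.$$

These are density matrices on $\mathcal V$. The condition number of $D$ on $\mathcal V$ is $q^{o(m)}$, so

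$$\operatorname{tr}\Gamma_x^2\le\|\Gamma_x\|\le\frac{q^{o(m)}}{\operatorname{rank}P_x}\le q^{-m(\bar S-o(1))}.$$

Together with (6) and the bound on $|T|$, this proves (2) with $\kappa=\chi+\epsilon$ for large $m$.

*Step 3: the distance inequality.* Let $b_a=\sigma^{-1/4}M_a\sigma^{1/4}$ and

$$B_{j,a}=\Pi b_a^{(j)}\Pi=D\,\Pi M_a^{(j)}\Pi\,D^{-1}.$$

The matrix $\Pi O_x\Pi P_x$ is Hermitian and dominates $(p-\eta)P_x$. Therefore

$$\sum_jB_{j,x_j}\Gamma_x\succeq m(p-\eta)\Gamma_x.\tag{7}$$

The matrix $U=\sum_ab_ab_a^*$ satisfies $\operatorname{tr}(\sigma U)=\sum_a\operatorname{tr}(\sigma^{1/2}M_a\sigma^{1/2}M_a)=p$. By (5), for large $m$,

$$\sum_{j,a}B_{j,a}B_{j,a}^*\preceq\sum_j\Pi U^{(j)}\Pi\preceq m(p+\eta)I.\tag{8}$$

Given $(G_x)$, set

$$K=\sum_x\Gamma_x\otimes G_x,\qquad K_{j,a}=\sum_{x:\,x_j=a}\Gamma_x\otimes G_x.$$

Tensor (7) with $G_x$, sum over $x$, and take the trace against $K\succeq0$. Cauchy–Schwarz and (8) give

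$$m(p-\eta)\operatorname{tr}K^2\le\sum_{j,a}\operatorname{tr}\big(K(B_{j,a}\otimes I)K_{j,a}\big)\le\Big(m(p+\eta)\operatorname{tr}K^2\Big)^{1/2}\Big(\sum_{j,a}\operatorname{tr}K_{j,a}^2\Big)^{1/2}.$$

Since $(p-\eta)^2/(p+\eta)\ge p-3\eta\ge p-\epsilon$,

$$\sum_{j,a}\operatorname{tr}K_{j,a}^2\ge m(p-\epsilon)\operatorname{tr}K^2.$$

The left side counts the term $\operatorname{tr}(\Gamma_x\Gamma_y)\operatorname{tr}(G_xG_y)$ exactly $m-|\Delta(x,y)|$ times, and $\operatorname{tr}K^2$ counts it once. This is (3). ∎

### B. A random pair of codewords

**Lemma 2.** Suppose an $(m,\delta_0,\kappa)$-kernel exists. For every $s>0$ and nonempty $\mathcal F\subseteq\mathcal X^N$, there is a random pair $(\mathsf x,\mathsf y)\in\mathcal F^2$ such that, for every interval $J$,

$$\mathbb E\,e^{s|\Delta(\mathsf x,\mathsf y)\cap J|}\le e^{s\delta_0(|J|+2m-2)},\tag{9}$$

and

$$\Pr(\mathsf x=\mathsf y)\le\frac{(q^\kappa e^{s\delta_0})^{N+m-1}}{|\mathcal F|}.\tag{10}$$

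*Proof.* Pad the codewords with zeros to $L=\lceil N/m\rceil$ blocks of length $m$. By averaging, some translate of the padded code meets $T^L$ in a set $\mathcal F'$ with

$$|\mathcal F'|\ge|\mathcal F|\,(|T|/q^m)^L.\tag{11}$$

Padding and translation preserve difference sets, so it suffices to construct the pair in $\mathcal F'$.

Write $x=(x^1,\dots,x^L)$, $\Gamma_x=\bigotimes_i\Gamma_{x^i}$ and $d_i(x,y)=|\Delta(x^i,y^i)|$. For $\mathbf s\in[0,\infty)^L$, define

$$Z(\mathbf s)=\sum_{x,y\in\mathcal F'}\operatorname{tr}(\Gamma_x\Gamma_y)\exp\Big(-\sum_is_id_i(x,y)\Big).$$

All summands are nonnegative, and those with $x=y$ are positive.

For $u\ge0$ and $a,b\in\mathcal X$,

$$e^{-u\mathbf 1[a\ne b]}=e^{-u}+(1-e^{-u})\mathbf 1[a=b]=\operatorname{tr}(\Lambda_a\Lambda_b),$$

where $\Lambda_a=e^{-u/2}E_{**}+(1-e^{-u})^{1/2}E_{aa}\succeq0$. Fix a block $i$. Taking tensor products, each summand of $Z$ can be written as $\operatorname{tr}(\Gamma_{x^i}\Gamma_{y^i})\operatorname{tr}(G'_xG'_y)$ with $G'_x\succeq0$. Applying (3) to $G_z=\sum_{x\in\mathcal F':\,x^i=z}G'_x$ gives

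$$-\frac{\partial}{\partial s_i}\ln Z(\mathbf s)\le m\delta_0\qquad\text{for all }\mathbf s\in[0,\infty)^L.$$

Let $I$ be any set of blocks. Integrating from $0$ to $s$ in each coordinate of $I$ yields

$$Z(s\mathbf 1_{I^c})\le e^{s\delta_0m|I|}Z(s\mathbf 1).\tag{12}$$

Draw $(\mathsf x,\mathsf y)$ with probability proportional to its summand in $Z(s\mathbf 1)$. Then

$$\mathbb E\exp\Big(s\sum_{i\in I}d_i(\mathsf x,\mathsf y)\Big)=\frac{Z(s\mathbf 1_{I^c})}{Z(s\mathbf 1)}.$$

The blocks meeting $J$ have total length at most $|J|+2m-2$, so (12) proves (9).

The matrix $\sum_{x\in\mathcal F'}\Gamma_x$ has trace $|\mathcal F'|$ and acts in dimension $\nu^L$. The trace of its square, which is $Z(\mathbf 0)$, is thus at least $|\mathcal F'|^2/\nu^L$. Using (12) with all blocks,

$$\Pr(\mathsf x=\mathsf y)=\frac{\sum_{x\in\mathcal F'}\operatorname{tr}\Gamma_x^2}{Z(s\mathbf 1)}\le\frac{e^{s\delta_0mL}\big(\nu\max_{z\in T}\operatorname{tr}\Gamma_z^2\big)^L}{|\mathcal F'|}.$$

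Now (2), (11) and $mL\le N+m-1$ give (10). ∎

### C. Completion of the proofs

For a pair of words, call $t\in\{1,\dots,N\}$ *overloaded* if they differ in more than $d$ positions of $(t-n,t]$. Deleting the overloaded times from the difference set leaves an admissible set. Indeed, if $t$ is the last surviving element in a window, all survivors in that window lie in $(t-n,t]$, and $t$ is not overloaded.

*Theorem 1.* Choose an ensemble and $\epsilon>0$ with $\chi+3\epsilon\le R$ and $\delta_0:=1-p+\epsilon<\delta$. Take the kernel of Lemma 1, and set

$$s=\epsilon\ln q,\qquad c=s(\delta-\delta_0)/2.$$

None of $m,s,c$ depends on $n$ or $N$. Draw a pair as in Lemma 2. By (9) and Markov's inequality, each time is overloaded with probability at most

$$e^{-s(\delta n-\delta_0(n+2m))}\le\tfrac12e^{-cn}$$

for large $n$. By Markov's inequality again, with probability at least $\frac12$ there are fewer than $Ne^{-cn}$ overloaded times.

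If $|\mathcal F|>q^{RN}$, then (10) and $\delta_0<1$ give

$$\Pr(\mathsf x=\mathsf y)\le q^{(\chi+2\epsilon)m-\epsilon N}<\tfrac12$$

for $N\ge n$ and $n$ large. Some pair is therefore distinct and has fewer than $Ne^{-cn}$ overloaded times. If $N\le e^{cn}$, it has none. ∎

*Theorem 2.* Taking $T=\mathcal X$ and scalar $\Gamma_a=1$ gives a $(1,\theta,0)$-kernel. Indeed, (3) reduces to the Cauchy–Schwarz inequality $\operatorname{tr}(\sum_aG_a)^2\le q\sum_a\operatorname{tr}G_a^2$.

Put $s=\ln(2N)/(d+1-\theta n)$. By (9), each time is overloaded with probability at most $1/(2N)$. In a zero-error code every distinct pair has an overloaded time, so $\Pr(\mathsf x=\mathsf y)\ge\frac12$. Then (10) gives $|\mathcal F|\le2e^{s\theta N}$, as claimed. ∎

*Theorem 3.* The rate bound follows from Proposition 1 and Theorem 1. If $2\delta\ge\theta$, then $R^*(2\delta)=0<1-H_q(\delta)$, since $\delta<\frac12\le\theta$. Otherwise $\pi=\theta-\sqrt{\theta(\theta-2\delta)}$ satisfies $2\pi-\pi^2/\theta=2\delta$, so $\delta<\pi<\theta$. By (1), $R^*(2\delta)\le1-H_q(\pi)<1-H_q(\delta)$. ∎

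## Appendix C: Proof of Proposition 3 (Short codes)

A length-$n$ code of minimum distance greater than $d$ is zero-error for the NSE channel. Distance greater than $2d$ suffices for the NSS channel. The Gilbert–Varshamov bound gives both rates without feedback.

With feedback on the NSE channel, repeat each symbol until it arrives. This delivers $n-d$ symbols within $n$ uses.

For the NSS channel, we use the list-decoding theorem [14]. For $\delta'<\theta$ and $R_1<1-H_q(\delta')$, there is a constant $L$ such that, at all large lengths, some code of rate at least $R_1$ has at most $L$ words in every Hamming ball of relative radius $\delta'$.

Take $\delta'>\delta$ and send a word from such a code of length $Kn$. At most $Kd\le\delta'Kn$ errors occur for large $n$. By feedback, both ends know a list of at most $L$ words containing the transmitted one. Send its index using $\lceil\log L\rceil$ symbols, each repeated $n$ times. Majority decoding succeeds because $2d<n$. The rate is at least $KR_1/(K+\lceil\log L\rceil)$, which can be made arbitrarily close to $1-H_q(\delta)$ with $K$ independent of $n$. ∎

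## Appendix D: Proofs of Theorems 4 and 5 (Estimation errors)

*1) Lower bounds.* Let $\mathcal U$ be the real invariant subspace of $A$ belonging to the eigenvalues of modulus greater than one, and let $r=\dim\mathcal U$. On $\mathcal U$, the map $A$ multiplies volume by $q^{h_{lin}}$.

Suppose a coder-estimator has error at most $\phi\in(0,\infty)$. Choose a maximal subset of $A^N(\mathbf B_l(0)\cap\mathcal U)$ with pairwise distances greater than $2\phi$. Balls of radius $2\phi$ about its points cover that set, so its size $M$ satisfies

$$M\ge q^{Nh_{lin}}\big(l/(2\phi)\big)^r.\tag{13}$$

Run the system from the corresponding $M$ initial states with zero disturbances. No two runs can give the same first $N$ channel outputs, since their states at time $N$ would then lie within $\phi$ of one estimate. Without feedback, the $M$ input words thus form a zero-error code.

For the NSE channel, choose $R$ with $R^*(\delta)<R<h_{lin}$. Because the constraint defining $R^*$ is strict, $R>R^*(\delta')$ for some $\delta'<\delta$. For large $n$ we have $d\ge\delta'n$. Apply Theorem 1 with $\delta'$, call its constant $c_1$, and take $N=\lfloor e^{c_1n}\rfloor$. Then $M\le q^{RN}$, and (13) gives

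$$\phi\ge\tfrac l2\,q^{N(h_{lin}-R)/r}\ge l\exp(e^{c_1n/2})$$

for large $n$. This proves part 1. The NSS case follows in the same way from Theorem 3.

Either channel can also make its first $d$ outputs independent of the inputs, even with feedback. Taking $N=d$ forces $M=1$, so (13) gives

$$\mathcal E\ge\mathcal E_f\ge\tfrac l2\,q^{dh_{lin}/r}=e^{\Omega(n)}.$$

*2) Upper bounds.* Choose $h_{lin}<R'<R$, with $R$ below the relevant rate in Proposition 3. By the data-rate theorem [5], [15], under A1–A2 there is a period $\tau$ and a coder-estimator over an errorless channel that sends one of at most $q^{R'\tau}$ messages per period and has error at most some finite $\phi_0$. Denote its estimate by $\tilde X$. Neither $\tau$ nor $\phi_0$ depends on $n$.

Take a zero-error code of rate at least $R$ and length $N=\Theta(n)$. The messages produced during $N$ steps have at most $q^{R'(N+\tau)}\le q^{RN}$ values for large $n$. Send them during the next $N$ steps. At time $t\ge2N$ the receiver then knows $\tilde X(t-2N)$, and it sets

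$$\hat X(t)=A^{2N}\tilde X(t-2N).$$

For $t<2N$, it sets $\hat X(t)=0$. Since $\|A\|>1$, the error is at most

$$\|A\|^{2N}\Big(\phi_0+l+2N\sup\|V(t)\|\Big)=e^{O(n)}.$$

With the lower bound above, this proves the remaining parts of both theorems. ∎
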